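# A PTAS for the chance-constrained knapsack problem with normal item sizes and regular spatial correlations in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the knapsack problem in which items have known profits and jointly normal sizes, and the selected items must fit with a prescribed probability $\rho\ge 1/2$. Goyal and Ravi gave a Polynomial Time Approximation Scheme (PTAS) for independent sizes. We give a PTAS for nonnegatively correlated sizes when the items have given sites in a metric space of fixed doubling dimension, and the covariance matrix is given as a sum of a fixed number of components that decay regularly with distance. This covers the exponential, Gaussian and Matérn models with arbitrary variances. The algorithm is deterministic and satisfies the chance constraint strictly. Without a bound on the dimension there is no PTAS unless P = NP.

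*Keywords:* Stochastic knapsack; Chance constraint; Correlated sizes; Doubling metrics; Approximation schemes

## 1. Introduction

An instance of the chance-constrained knapsack problem consists of $n$ items, a capacity $B\ge0$ and a reliability level $1/2\le\rho<1$. Item $j$ has a profit $p_j\ge 0$ and a random size $S_j$ with mean $a_j\ge0$. We look for a set $I\subseteq[n]$ of maximum profit such that

$$\Pr\Big(\sum_{j\in I}S_j\le B\Big)\ge\rho. \tag{1.1}$$

Goyal and Ravi [7] gave a PTAS for the case of independent normal sizes. In many applications, however, the sizes are dependent. Consider an agency that selects road repairs under a fixed budget. Repairs at nearby sites face the same soil, weather and contractors, so their costs tend to overrun together. Treating the costs as independent understates the variance, and the resulting plan may violate (1.1).

We give a PTAS for jointly normal sizes with this kind of dependence. The items have distinct sites in a given metric space of fixed doubling dimension, such as a time axis or the plane. The covariance matrix is given as a sum of a fixed number $r$ of components. Each component is a nonnegative matrix that decays regularly with distance, in the sense of Section 2, scaled by arbitrary nonnegative item weights. Independent noise, a common factor, and an exponential, Gaussian or Matérn random field are all examples of a component.

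The algorithm finds a set that satisfies (1.1) strictly and has at least $1-3\epsilon$ times the optimal profit (Theorem 4.3). Its running time is $f(\epsilon)\,n^{1/\epsilon}L^{O(r)}$, where $L$ is the input size and $\rho$ is specified through its normal quantile. The approximation ratio and the factor $n^{1/\epsilon}$ are those of [7], which treats one diagonal component. The factor $f(\epsilon)$ is large, and for independent sizes we do not improve the running time of [7].

Most work on approximation assumes independence. For normal sizes, Shabtai et al. [14] give a fully polynomial scheme that relaxes the constraint, and Kim and Lee [11] give a polynomial time $1/2$-approximation that respects it. Bhalgat et al. [3] allow arbitrary distributions, but relax both the capacity and the probability. De [4] avoids relaxing the capacity for several classes of distributions.

The closest results for correlated sizes concern packing under a constraint $x^TVx\le c$, where $V$ is positive semidefinite and entrywise nonnegative. This is (1.1) with zero means. Klimm et al. [12] give a $0.618$-approximation and show that the problem is APX-hard. Elbassioni and Nguyen [5] give a PTAS when $V$ is a sum of a fixed number of nonnegative rank-one matrices, and they also allow linear terms and constraints. Woeginger [16] shows that two such matrices already rule out a fully polynomial scheme unless P = NP, and this case lies within our model. In contrast to the matrices in [5], ours typically have full rank and no zero entries, and may have significant correlations at many distance scales. Selecting points to minimize a decreasing pair potential has also been studied under a cardinality constraint, for Riesz kernels [6].

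Several of our tools are known. We use random hierarchical partitions as in Arora [2] and Talwar [15], group distant pairs into blocks as in multipole methods [9], and trim lists as in [10,16]. We enumerate the most profitable items as in [7], and give up some profit to regain strict feasibility as in [8]. The main new step is Lemma 3.3. It replaces the variance by a block-structured upper bound that is valid for every set and, on average over the partitions, nearly tight. Lemma 4.2 then optimizes this bound in time whose exponent does not depend on $\epsilon$.

## 2. Conic formulation and covariance model

Let $V_{ij}$ be the covariance of $S_i$ and $S_j$, and let $V(I)=\sum_{i,j\in I}V_{ij}$. For a vector $y$ we write $y(I)=\sum_{j\in I}y_j$. The total size of $I$ is normal with mean $a(I)$ and variance $V(I)$. Let $z=\Phi^{-1}(\rho)\ge0$, where $\Phi$ is the standard normal distribution function. As in [7], the problem becomes

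$$\max\big\{\,p(I)\ \big|\ a(I)+z\sqrt{V(I)}\le B,\ I\subseteq[n]\,\big\}. \tag{2.1}$$

We take $z^2$ and the other data to be rational. The value $z$ is used only to test the constraint in (2.1), so any exact test of that constraint would serve as well.

Let $d$ be a metric on $[n]$ with *doubling constant* $\lambda\ge2$. This means that every ball can be covered by $\lambda$ balls of half its radius. For points in $\mathbb R^D$ under any norm we may take $\lambda=5^D$. Distances will only be compared with rational thresholds, so Euclidean distances between rational sites are allowed.

A symmetric matrix $K$ is *$C$-regular*, for $C\ge1$, if there is a nonincreasing function $\kappa:[0,\infty)\to[0,\infty)$ with the following properties.

- **(R1)** $\kappa(Cd_{ij})/C\le K_{ij}\le\kappa(d_{ij})$ for all $i,j$.
- **(R2)** $|K_{ij}-K_{i'j'}|\le\eta\,\kappa(d_{ij})$ whenever $0<\eta\le1/4$ and $d_{ii'},d_{jj'}\le\eta\, d_{ij}$.

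So $K$ is comparable to a decreasing function of distance, and an entry changes little when its two sites move by a small fraction of their distance. No rate of decay is required, and $K$ need not be a function of distance alone. We assume that

$$V_{ij}=\sum_{h=1}^r\sigma_{hi}\,\sigma_{hj}\,K^h_{ij},\qquad \sigma_{hj}\ge0,\quad K^1,\dots,K^r\ \text{$C$-regular}. \tag{2.2}$$

The metric, the weights $\sigma_{hj}$ and the matrices $K^h$ are part of the input. The functions $\kappa$ may differ between components and need not be known. The next lemma shows that the usual models are regular with an absolute constant.

**Lemma 2.1.** *Let $g:[0,\infty)\to[0,\infty)$ be nonincreasing, and suppose that $s\mapsto g(\sqrt s)$ is convex on $(0,\infty)$. Then $K_{ij}=g(d_{ij})$ is $32$-regular.*

**Proof.** Take $\kappa(t)=32g(t/4)$. Then (R1) follows from monotonicity. For (R2), let $t=d_{ij}$ and $t'=d_{i'j'}$. The case $t=0$ is trivial. Otherwise $|t'-t|\le2\eta t\le t/2$, and so $|t'^2-t^2|\le5\eta t^2$. By convexity, the absolute slope of $g(\sqrt s)$ on $[t^2/4,\infty)$ is at most that of the chord over $[t^2/16,t^2/4]$, which is at most $16g(t/4)/(3t^2)$. Hence $|g(t')-g(t)|\le\frac{80}{3}\eta\, g(t/4)\le\eta\kappa(t)$. ∎

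The lemma gives the following components.

- The identity matrix, which is independent noise. With $r=1$ and the items placed on a line, this is the model of [7].
- The all-ones matrix, which is a common factor with nonnegative loadings.
- Every nonnegative, nonincreasing convex function of distance. Examples are the spherical model and the autoregressive correlation $\alpha^{|i-j|}$ with $0\le\alpha\le1$.
- Every mixture of the functions $e^{-ut^2}$, $u\ge0$. By Schoenberg's theorem [13], these are exactly the continuous radial covariance functions that are valid in all Euclidean dimensions. They include the exponential, Gaussian, Matérn and rational quadratic families.

Irrational entries must be rounded in the input, and feasibility always refers to the matrix that is given. Accurate rounding preserves regularity. If $\xi$ is the ratio of the smallest positive distance to the largest, then symmetric relative errors of at most $\xi/2$ turn a $C$-regular matrix into an $8C$-regular one. To see this, use $4\kappa$ and note that $\eta\ge\xi$ in (R2) whenever $(i',j')\ne(i,j)$.

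**Hard examples.** Some structure is necessary, as the hardness result in [12] already indicates. Take a graph of maximum degree three, and let $d_{ij}$ be $1$ for adjacent vertices and $2$ for other distinct vertices. Let $g$ be convex and nonincreasing with values $1,\frac14,0$ at $0,1,2$. The matrix $V_{ij}=g(d_{ij})$ is regular and positive definite. Moreover, $V(I)=|I|+e(I)/2$, where $e(I)$ counts the edges inside $I$.

Take unit profits, zero means, $z=1$ and $k\le B^2<k+1/2$, where $k$ is the independence number (we can try all values of $k$). The optimum is at least $k$. A feasible set with at least $(1-\epsilon)k$ items spans at most $2\epsilon k$ edges, so it yields an independent set of size at least $(1-3\epsilon)k$. Independent set in these graphs is APX-hard [1]. Hence there is no PTAS for unbounded $\lambda$ unless P = NP. Placing the same items on a line shows that regularity cannot simply be dropped either.

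The sign condition in (2.2) is also needed. Given a subset sum instance with integers $t_1,\dots,t_n$ and target $t_0$, use one common factor with loadings $-t_0,t_1,\dots,t_n$. Take zero means, $z=1$ and $B=1/2$, and give a profit only to the first item. A feasible set with positive profit exists exactly when the instance has a solution.

## 3. Hierarchical reformulation

In this section we fix one $C$-regular matrix $K$ and replace it by a block-structured matrix. Increasing $C$ if necessary, we assume that $C=2^c$ for an integer $c$. We also scale the metric so that distinct items are at distance greater than $1$.

A set is *$t$-separated* if its pairwise distances exceed $t$. For an integer $e\ge0$, a ball of radius $2^et$ is covered by $\lambda^{e+1}$ balls of radius $t/2$. Therefore,

$$\text{a $t$-separated set in a ball of radius $2^et$ has at most $\lambda^{e+1}$ points.} \tag{3.1}$$

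The first lemma lets us charge distant pairs of items to close pairs.

**Lemma 3.1.** *Let $m\in\mathbb R^n_{\ge0}$, let $t\ge0$, and let $e\ge0$ be an integer. Let $\mathcal Q$ be a partition of $[n]$ such that every set of diameter at most $t$ meets at most $q$ parts. Then*

$$\sum_{i,j:\ d_{ij}\le2^et}m_im_j\ \le\ q\lambda^{e+3}\sum_{Q\in\mathcal Q}\ \sum_{i,j\in Q:\ d_{ij}\le t}m_im_j. \tag{3.2}$$

*Furthermore,*

$$\sum_{i,j}m_im_j\,\kappa(d_{ij}/2^e)\le C\lambda^{e+c+3}\,m^TKm. \tag{3.3}$$

**Proof.** For (3.2) we may assume $t>0$. Take a maximal $(t/2)$-separated set and assign each item to a nearest point of it. This gives cells of diameter at most $t$. Call two cells, possibly equal, neighbors if some item of one is within $2^et$ of some item of the other. Their centers are then within $2^{e+1}t$, so each cell has at most $\lambda^{e+3}$ neighbors by (3.1).

Since $2m(X)m(Y)\le m(X)^2+m(Y)^2$, the left side of (3.2) is at most $\lambda^{e+3}\sum_Xm(X)^2$, where $X$ ranges over the cells. By Cauchy–Schwarz, $m(X)^2\le q\sum_Qm(X\cap Q)^2$. This proves (3.2).

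For $y\ge0$, the set $\{s:\kappa(s)>y\}$ is empty or an interval starting at $0$. Apply (3.2) with the trivial partition and with $e+c$ in place of $e$, taking a limit if the interval is not closed and bounded. We obtain

$$\sum_{i,j}m_im_j\mathbf 1[\kappa(d_{ij}/2^e)>y]\le\lambda^{e+c+3}\sum_{i,j}m_im_j\mathbf 1[\kappa(Cd_{ij})>y].$$

Integrating over $y$ and using (R1) gives (3.3). ∎

**The hierarchy.** Fix $0<\delta\le1/2$. Let $M=2^\mu$ be the least power of two with $M\ge12C\lambda^{c+14}/\delta$, and put $\Delta_k=M^k$. For each $k\ge1$, fix an ordered maximal $\Delta_k$-separated set $\mathcal N_k\subseteq[n]$.

Each *shift* $\beta\in\{0,\dots,M-1\}$ defines a sequence of partitions into *clusters*. For $k\le0$, the level-$k$ clusters are the single items, and each is its own center. For $k\ge1$, attach each level-$(k-1)$ cluster to the first point of $\mathcal N_k$ that lies within distance $\Delta_k+\beta\Delta_{k-1}$ of its center. Such a point exists by maximality. The clusters attached to one point are the *children* of a level-$k$ cluster, which is their union and has that point as its center. After $O(L)$ levels a single cluster remains.

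For $k\ge1$, call item $i$ *$k$-exposed* if some item within distance $2\Delta_k$ of $i$ lies in a different level-$(k+1)$ cluster.

**Lemma 3.2.** *Let $w=\lambda^{\mu+2}$.*

(a) *A level-$k$ cluster lies within $3\Delta_k$ of its center and has at most $w$ children.*

(b) *For $k\ge1$, a set of diameter at most $\Delta_k$ meets at most $\lambda^3$ level-$k$ clusters.*

(c) *If $\beta$ is uniformly random, a given item is $k$-exposed with probability at most $11\lambda^3/M$.*

**Proof.** The radius bound follows by induction from $3\Delta_{k-1}+2\Delta_k\le3\Delta_k$. The centers of the children are $\Delta_{k-1}$-separated and lie in a ball of radius $2M\Delta_{k-1}$, so (3.1) gives (a). In (b), the centers of the clusters are $\Delta_k$-separated and lie within $4\Delta_k$ of any point of the set, so (3.1) applies again.

For (c), suppose that $j$ witnesses that $i$ is $k$-exposed. The centers of their level-$k$ clusters are both within $5\Delta_k$ of $i$, and these clusters are attached to different points of $\mathcal N_{k+1}$. Let $v$ be the earlier of the two points. The ball of radius $\Delta_{k+1}+\beta\Delta_k$ around $v$ contains exactly one of the two centers. Hence

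$$|d_{iv}-\Delta_{k+1}-\beta\Delta_k|\le5\Delta_k.$$

This forces $d_{iv}\le4\Delta_{k+1}$, which holds for at most $\lambda^3$ points of $\mathcal N_{k+1}$. For each of them, at most $11$ shifts satisfy the inequality. ∎

**The block matrix.** Let $\ell_{ij}$ be the least $k\ge0$ such that $i$ and $j$ lie in the same level-$k$ cluster. The *block* of $(i,j)$ is the set of pairs $(i',j')$ such that $i'$ lies in the level-$(\ell_{ij}-3)$ cluster of $i$, and $j'$ lies in that of $j$. All pairs in a block have the same value of $\ell$, and the blocks partition $[n]^2$.

By (R2), $K$ is nearly constant on a block unless the block contains close pairs that the hierarchy keeps apart for too long. We cannot ignore these pairs, because an algorithm could then select them and underestimate the variance. Instead we cap their entries and move the excess onto close pairs that the hierarchy does not separate.

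Define

$$\psi(t)=\max\{K_{ij}:d_{ij}\ge t\},$$

with $\psi(t)=0$ if there is no such pair. Then $\psi$ is nonincreasing, $K_{ij}\le\psi(d_{ij})$ and $\psi\le\kappa$. For integers $u\ge0$ put $\nu_u=\psi(2^u)-\psi(2^{u+1})\ge0$. By telescoping, for all $t\ge0$,

$$\sum_{u\ge0:\ 2^u\ge t}\nu_u\le\psi(t). \tag{3.4}$$

Equality holds if $t$ is a power of two. This includes negative powers, since $\psi$ is constant on $(0,1]$.

Let $k(u)\ge1$ be defined by $\Delta_{k(u)-1}\le2^u<\Delta_{k(u)}$. Let $Z_u$ be the set of items that are within distance $2^{u+1}$ of an item in a different level-$(k(u)+1)$ cluster. We define

$$W_{ii}=K_{ii},\qquad W_{ij}=\min\{K_{ij},\ \psi(\Delta_{\ell_{ij}-2})\}\quad(i\ne j),$$

$$P_{ij}=\lambda^6\sum_{u\ge0}\nu_u\,\mathbf 1\big[\,i,j\in Z_u,\ \ d_{ij}\le2^{u+1},\ \ \ell_{ij}\le k(u)+1\,\big].$$

Finally, let $U_{ij}$ be the maximum of $W_{i'j'}+P_{i'j'}$ over the block of $(i,j)$. The matrix $U$ is symmetric, nonnegative and constant on blocks. Only $O(L)$ of the $\nu_u$ are nonzero, so $U$ can be computed in polynomial time from $K$, $d$ and $\beta$.

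**Lemma 3.3.** *For every $m\in\mathbb R^n_{\ge0}$ the following hold.*

(a) *For every shift, $m^TKm\le m^TUm$.*

(b) *For a uniformly random shift, $\mathbb E[m^TUm]\le(1+\delta)\,m^TKm$.*

(c) *Let $G_\ell=2\lambda^6\psi(\Delta_{\ell-2})$ and $\Gamma=2C\lambda^{2\mu+c+12}$. For every shift, $U_{ij}\le G_{\ell_{ij}}$ whenever $i\ne j$, and*
$$\sum_{i\ne j}m_im_jG_{\ell_{ij}}\le\Gamma\,m^TKm.$$

**Proof.** (a) Let $i\ne j$, and let $2^v\le d_{ij}<2^{v+1}$. Then $K_{ij}\le\psi(2^v)$. By the equality case of (3.4),

$$K_{ij}-W_{ij}\le\max\{0,\ \psi(2^v)-\psi(\Delta_{\ell_{ij}-2})\}=\sum_{u\ge v:\ 2^u<\Delta_{\ell_{ij}-2}}\nu_u.$$

Every $u$ in this sum has $d_{ij}\le2^{u+1}$ and $k(u)\le\ell_{ij}-2$. So $i$ and $j$ lie in different level-$(k(u)+1)$ clusters, and both belong to $Z_u$. Hence

$$m^T(K-W)m\le\sum_u\nu_u\sum_{i,j\in Z_u:\ d_{ij}\le2^{u+1}}m_im_j.$$

For each $u$, apply (3.2) to the restriction of $m$ to $Z_u$. Take $e=0$ and $t=2^{u+1}$, and let $\mathcal Q$ be the level-$(k(u)+1)$ clusters. Lemma 3.2(b) allows $q=\lambda^3$. We obtain $m^T(K-W)m\le m^TPm$. Since $U\ge W+P$ entrywise, (a) follows.

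(b) Fix $i$ and $j$, write $\ell=\ell_{ij}$, and let $(i',j')$ range over their block. By Lemma 3.2(a), $d_{ii'}$ and $d_{jj'}$ are at most $6\Delta_{\ell-3}$. Put $\pi=11\lambda^3/M$.

We first bound $W$ on the block. If $i=j$, the block is a single pair and its entry is $K_{ii}$. Let $i\ne j$. If $d_{ij}\ge\Delta_{\ell-2}$, then (R2) with $\eta=6/M$ gives

$$W_{i'j'}\le K_{i'j'}\le K_{ij}+(6/M)\kappa(d_{ij}).$$

If $d_{ij}<\Delta_{\ell-2}$, then $W_{i'j'}\le\psi(\Delta_{\ell-2})\le\kappa(d_{ij})$. To bound the probability of this case, let $k$ be the least integer with $d_{ij}<\Delta_k$. It does not depend on the shift. In this case $k\le\ell-2$, so $i$ is $k$-exposed, which has probability at most $\pi$. Therefore,

$$\mathbb E\big[\max W_{i'j'}\big]\le K_{ij}+(6/M+\pi)\,\kappa(d_{ij}).$$

We next bound $P$. Suppose that the indicator for $u$ equals one at some pair $(i',j')$ of the block. Then $\ell\le k(u)+1$, and so

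$$d_{ii'},\,d_{jj'}\le6\Delta_{k(u)-2}\le2^u.$$

It follows that $d_{ij}\le2^{u+2}$. Also, $i$ and $i'$ share a level-$(k(u)+1)$ cluster, and $i'\in Z_u$. Thus an item of a different such cluster lies within $3\cdot2^u\le2\Delta_{k(u)}$ of $i$, which means that $i$ is $k(u)$-exposed. By Lemma 3.2(c) and (3.4),

$$\mathbb E\big[\max P_{i'j'}\big]\le\lambda^6\pi\sum_{u:\ 2^u\ge d_{ij}/4}\nu_u\le\lambda^6\pi\,\kappa(d_{ij}/4).$$

We add the two bounds and use $6+11\lambda^3+11\lambda^9\le12\lambda^9$. This gives

$$\mathbb E[U_{ij}]\le K_{ij}+(12\lambda^9/M)\,\kappa(d_{ij}/4).$$

Now (3.3) with $e=2$ and the choice of $M$ prove (b).

(c) Let $i\ne j$ and $\ell=\ell_{ij}$. On their block we have $W\le\psi(\Delta_{\ell-2})$. Every $u$ that contributes to $P$ on this block has $k(u)\ge\ell-1$, and so $2^u\ge\Delta_{\ell-2}$. By (3.4), $P\le\lambda^6\psi(\Delta_{\ell-2})$ there. Hence $U_{ij}\le G_\ell$.

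Finally, $d_{ij}\le6\Delta_\ell\le2^{2\mu+3}\Delta_{\ell-2}$, so $G_\ell\le2\lambda^6\kappa(d_{ij}/2^{2\mu+3})$. The last claim follows from (3.3). ∎

## 4. Dynamic program

We now return to the model (2.2). The hierarchy depends only on the metric and the shift, so it is common to all components. We write $U^h$ and $G^h_\ell$ for the quantities of Lemma 3.3 that belong to $K^h$.

Suppose that we have decided to select a set $H$. Adding a set $T\subseteq[n]\setminus H$ increases the variance by

$$V_H(T)=V(H\cup T)-V(H)=b(T)+V(T),\qquad\text{where } b_j=2\sum_{i\in H}V_{ij}\ge0.$$

The next lemma shows that, for a suitable $H$, a small loss in profit creates slack in both the added mean and the added variance.

**Lemma 4.1.** *Let $\tau\ge2$ be an integer and let $|I|>\tau$. Let $H$ consist of the $\tau$ most profitable items of $I$. There is a set $T\subseteq I\setminus H$ with*

$$p(H\cup T)\ge\Big(1-\frac2\tau\Big)p(I),\qquad a(T)\le\Big(1-\frac1\tau\Big)a(I\setminus H),\qquad V_H(T)\le\Big(1-\frac1\tau\Big)V_H(I\setminus H).$$

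**Proof.** Sort $I$ by nonincreasing profit with $H$ first, and split $I\setminus H$ into $\tau$ groups by position modulo $\tau$. The profit of an item outside $H$ is at most the average profit of the $\tau$ items just before it. These windows are disjoint for items of the same group. So every group has profit at most $p(I)/\tau$.

For $j\in I\setminus H$ let $y_j=b_j+\sum_{i\in I\setminus H}V_{ij}$. Then $y(I\setminus H)=V_H(I\setminus H)$. Since covariances are nonnegative, $V_H(T)\le y(T)$ for all $T\subseteq I\setminus H$. Obtain $T$ from $I\setminus H$ by deleting a group with the largest $a$-value and a group with the largest $y$-value. ∎

It therefore suffices to approximate $p$, $a$ and $V_H$ together. For a fixed shift we work with

$$F(T)=b(T)+\sum_{h=1}^r\sum_{i,j\in T}\sigma_{hi}\sigma_{hj}U^h_{ij}.$$

By Lemma 3.3(a), $F(T)\ge V_H(T)$.

**The merge tree.** We turn the hierarchy into a binary tree whose nodes are sets of items and whose leaves are the single items. If a level-$k$ cluster has children $X_1,\dots,X_s$ with $s\ge2$, we merge them one at a time. This creates the nodes $X_1\cup X_2,\ \dots,\ X_1\cup\dots\cup X_s$, and we say that they have *level* $k$. There are $n-1$ internal nodes. We use the following consequences of the construction and Lemma 3.2(a).

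- A node of level $k$ lies in one level-$k$ cluster and is a union of at most $w^3$ level-$(k-3)$ clusters.
- Each item lies in at most $w$ nodes of any one level.
- If $i$ and $j$ lie in different children of a node of level $k$, then $\ell_{ij}=k$.

In particular, let $A$ be a node of level $k$ and let $j\notin A$. Then $\ell_{ij}$ has the same value for all $i\in A$. We denote this value by $\ell_{Aj}$, and note that $\ell_{Aj}\ge k$.

**Signatures.** Put $\gamma=\delta/(2n)$ and $\theta=\delta/(24w^4\Gamma)$. Then $(1+\gamma)^n\le1+\delta$. For an internal node $A$ of level $k$, the *signature* of a set $T\subseteq A$ has two parts.

1. For each of the $r+3$ numbers $y=p(T),a(T),F(T),\sigma_1(T),\dots,\sigma_r(T)$, it records $\lfloor\log_{1+\gamma}y\rfloor$, or a special symbol if $y=0$.
2. For each $h$ with $\sigma_h(T)>0$ and each level-$(k-3)$ cluster $Y\subseteq A$, it records $\big\lfloor\sigma_h(T\cap Y)/(\theta\,\sigma_h(T))\big\rfloor$.

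The first part is accurate but has few entries. The second part has many entries, but its accuracy does not depend on $n$. This is enough because each of its errors affects only three levels. The complete algorithm is given in Fig. 1, and its subroutine in Fig. 2.

> **Algorithm $\mathcal A$.**
>
> Set $\tau=\lceil1/\epsilon\rceil$ and $\delta=1/(4\tau)$. Let $\mathcal F$ contain all sets of at most $\tau$ items.
>
> 1. For each set $H$ of $\tau$ items and each shift $\beta$, run $\mathcal A(H,\beta)$. Add $H\cup T$ to $\mathcal F$ for every set $T$ that it returns.
> 2. Return a most profitable member of $\mathcal F$ that satisfies the constraint in (2.1).

**Fig. 1.** The approximation scheme.

> **Algorithm $\mathcal A(H,\beta)$.**
>
> Build the hierarchy, the merge tree and the matrices $U^1,\dots,U^r$.
>
> 1. For each leaf $\{j\}$, set $\mathcal L(\{j\})=\{\emptyset\}$ if $j\in H$, and $\mathcal L(\{j\})=\{\emptyset,\{j\}\}$ otherwise.
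> 2. Process the internal nodes, children before parents. At a node $A$ with children $A_1,A_2$, form all sets $T_1\cup T_2$ with $T_1\in\mathcal L(A_1)$ and $T_2\in\mathcal L(A_2)$. Let $\mathcal L(A)$ contain one of them for each signature that occurs.
> 3. Return $\mathcal L([n])$.

**Fig. 2.** The dynamic program for a fixed set $H$ and shift $\beta$.

**Lemma 4.2.** *For every $T_0\subseteq[n]\setminus H$ there is a shift $\beta$ such that $\mathcal A(H,\beta)$ returns a set $T'$ with*

$$p(T')\ge(1-\delta)p(T_0),\qquad a(T')\le(1+\delta)a(T_0),\qquad V_H(T')\le(1+4\delta)V_H(T_0).$$

**Proof.** Apply Lemma 3.3(b) to each component, with $m_j=\sigma_{hj}$ for $j\in T_0$ and $m_j=0$ otherwise, and add the results. This shows that some shift satisfies

$$F(T_0)\le b(T_0)+(1+\delta)V(T_0). \tag{4.1}$$

Fix this shift. We start with $T=T_0$ and follow the order in which the algorithm processes the nodes. When node $A$ is reached, the parts of $T$ in its two children belong to their lists. So $R=T\cap A$ is among the sets formed at $A$. We replace $R$ by the member $R'$ of $\mathcal L(A)$ with the same signature. The final set $T'$ belongs to $\mathcal L([n])$.

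Each replacement changes $p(T)$ and $a(T)$ by a factor of at most $1+\gamma$. This proves the first two claims.

To bound the change in $F(T)$, consider one replacement at a node $A$ of level $k$. Before the replacement,

$$F(T)=F(R)+F(T\setminus A)+2\sum_h\sum_{j\in T\setminus A}\sigma_{hj}\sum_{i\in R}\sigma_{hi}U^h_{ij}.$$

Equality of signatures gives $F(R')\le(1+\gamma)F(R)$ and $\sigma_h(R')\le(1+\gamma)\sigma_h(R)$. For every level-$(k-3)$ cluster $Y\subseteq A$ it also gives

$$\sigma_h(R'\cap Y)\le(1+\gamma)\big(\sigma_h(R\cap Y)+\theta\,\sigma_h(R)\big).$$

Fix $j\notin A$. If $\ell_{Aj}\ge k+3$, then $A\times\{j\}$ lies in one block, so $U^h_{ij}$ is constant over $i\in A$. The inner sum over $i$ therefore grows by a factor of at most $1+\gamma$.

If $\ell_{Aj}\le k+2$, then $U^h_{ij}$ is constant on each of the at most $w^3$ clusters $Y$. It is at most $G^h_{\ell_{Aj}}$ by Lemma 3.3(c). Hence

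$$\sum_{i\in R'}\sigma_{hi}U^h_{ij}\le(1+\gamma)\Big(\sum_{i\in R}\sigma_{hi}U^h_{ij}+\theta w^3\sigma_h(R)\,G^h_{\ell_{Aj}}\Big).$$

So the new value of $F$ is at most $(1+\gamma)(F(T)+E_A)$, where

$$E_A=2\theta w^3\sum_h\sigma_h(T\cap A)\sum_{j\in T\setminus A:\ \ell_{Aj}\le k+2}\sigma_{hj}\,G^h_{\ell_{Aj}}.$$

We now bound $E_A$ in terms of the original set $T_0$. The siblings of $A$ and of its ancestors partition $[n]\setminus A$, and $\ell_{Aj}$ is constant as $j$ ranges over one such sibling. Let $A'$ be one of these siblings or $A$ itself. No proper ancestor of $A'$ has been processed yet. So every earlier replacement took place inside $A'$ or at a node disjoint from $A'$. Therefore,

$$\sigma_h(T\cap A')\le(1+\gamma)^n\sigma_h(T_0\cap A')\le2\sigma_h(T_0\cap A').$$

It follows that

$$E_A\le8\theta w^3\sum_h\ \sum_{i\in T_0\cap A}\ \sum_{j\in T_0\setminus A:\ \ell_{ij}\le k+2}\sigma_{hi}\sigma_{hj}\,G^h_{\ell_{ij}}.$$

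An ordered pair $(i,j)$ appears here only if $A$ contains $i$ and has level $\ell_{ij}-2$, $\ell_{ij}-1$ or $\ell_{ij}$. There are at most $3w$ such nodes. By Lemma 3.3(c),

$$\sum_AE_A\le24\,\theta w^4\,\Gamma\,V(T_0)=\delta V(T_0).$$

Combining this with (4.1) and $\delta\le1/2$, we get

$$V_H(T')\le F(T')\le(1+\delta)\big(F(T_0)+\delta V(T_0)\big)\le(1+\delta)(1+2\delta)V_H(T_0)\le(1+4\delta)V_H(T_0).\qquad ∎$$

**Theorem 4.3.** *Fix $r$, $\lambda$ and $C$. Suppose that the item sizes are jointly normal with nonnegative means, and that their covariance matrix is given in the form (2.2) over a given metric with doubling constant $\lambda$. Let $1/2\le\rho<1$ be specified by the rational number $z^2$. For every $0<\epsilon<1/3$, Algorithm $\mathcal A$ returns a set that satisfies (1.1) and has at least $1-3\epsilon$ times the optimal profit. Its running time is*

$$f(\epsilon)\cdot n^{1/\epsilon}\cdot L^{O(r)},\qquad f(\epsilon)=\exp\!\big(O(\epsilon^{-3\log_2\lambda}\log(1/\epsilon))\big),$$

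*where $L$ is the input size and the exponent of $L$ does not depend on $\epsilon$, $\lambda$ or $C$.*

*Moreover, the family $\mathcal F$ does not depend on $B$ or $\rho$, and for every $I\subseteq[n]$ it contains a set $I'$ with*

$$p(I')\ge(1-3\epsilon)\,p(I),\qquad a(I')\le a(I),\qquad V(I')\le V(I). \tag{4.2}$$

**Proof.** We first prove (4.2). If $|I|\le\tau$, take $I'=I$. Otherwise let $H$ and $T$ be as in Lemma 4.1. Apply Lemma 4.2 with $T_0=T$, and put $I'=H\cup T'\in\mathcal F$. Since $(1+4\delta)(1-1/\tau)\le1$, we have

$$a(T')\le a(I\setminus H)\qquad\text{and}\qquad V_H(T')\le V_H(I\setminus H).$$

Adding $a(H)$ and $V(H)$, respectively, gives the last two inequalities in (4.2). Also,

$$p(I')\ge(1-\delta)(1-2/\tau)\,p(I)\ge(1-3\epsilon)\,p(I).$$

Now let $I$ be optimal. Since $z\ge0$, the set $I'$ satisfies the constraint in (2.1). So the set returned by the algorithm is feasible and has profit at least $p(I')$. Only this final selection uses $B$ or $\rho$.

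It remains to bound the running time. For fixed $\lambda$ and $C$ we have $M=O(1/\epsilon)$ and $w=O(\epsilon^{-\log_2\lambda})$, and $1/\theta$ is polynomial in $1/\epsilon$. Every nonzero number in the first part of a signature lies between $2^{-O(L)}$ and $\lambda^62^{O(L)}$. So each of these $r+3$ entries takes $O(nL/\epsilon)$ values. The second part has at most $rw^3$ entries, each with at most $1/\theta+1$ values. Every list therefore has size at most

$$O(nL/\epsilon)^{r+3}\,(1/\theta+1)^{rw^3}\le f(\epsilon)\,L^{O(r)}.$$

A merge examines all pairs from two lists, and each signature can be computed in time polynomial in $L$ and $1/\epsilon$. Each call of the subroutine performs $n-1$ merges, and there are at most $Mn^{\tau}\le Mn^{1/\epsilon+1}$ calls. This gives the stated bound. ∎
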